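# On the dimension-free rate of randomized stopping for reversible diffusions

Claude

*Autonomous unpublished manuscript*

The error made by stopping with intensity at most $n$ is studied for the diffusions $dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dW_t$. The stopping reward is Lipschitz, the running reward is bounded, and neither depends on time. In equilibrium, the worst error over all dimensions and all smooth potentials with $D^2U\ge-\kappa$ is shown to have exact order $n^{-1/2}+n^{-1}\sqrt{\min(\kappa,n)\log n}$. For Brownian motion in $\mathbb R^d$ with a standard Gaussian initial value, the exact order is $n^{-1/2}+\sqrt d/n$. For convex potentials, the intensities constructed by Gyöngy and Šiška lose a factor $\sqrt{\log n}$ in the worst case. An application to unbounded drift controls with quadratic cost is given.

## 1. Introduction

Randomized stopping replaces a stopping time by an intensity of stopping (see [8]). Gyöngy and Šiška [6] proved that the pay-off $w_n$ attainable with intensities bounded by $n$ increases to the optimal stopping pay-off $w$, and that no bound on the coefficients uniform in the control is needed for this. We ask how far the convergence can be made quantitative when neither the size of the drift nor the dimension is bounded. The question has a practical side, since the method is now used in dimensions as high as 200 (see [12]).

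Lange and Ralph [9] characterize when $w_n\to w$ for Hunt processes. The error is $O(1/n)$ if the reward is a semimartingale with drift bounded below (see [3] and the references there, and [10] for related estimates). Howison, Reisinger and Witte [7] found the order $n^{-1/2}$ at a concave kink in dimension one. For a general Lipschitz reward, the usual argument bounds the displacement of the state in time $1/n$. This gives $\sqrt{d/n}$ plus a term involving the size of the drift, and at the worst starting point $\sqrt{d/n}$ cannot be improved. For a reversible diffusion in equilibrium, the Lyons–Zheng decomposition [11] readily gives the dimension-free bound $\sqrt{(\log n)/n}$, as we recall in Section 3. We know of no earlier result deciding whether this logarithm is needed.

Theorem 2.2 settles the question for gradient drifts, additive noise and time-independent rewards. In equilibrium, the worst error over potentials with $D^2U\ge-\kappa$ is of order $n^{-1/2}$ exactly when $\kappa=O(n/\log n)$. A one-dimensional double well shows that the full logarithm is needed when $\kappa\ge n$. The theorem also determines the dependence on $d$ for Brownian motion with a standard Gaussian initial value, where the order remains $n^{-1/2}$ for all $d\le n$. Finally, it shows that the construction in [6], which switches on the full intensity at a stopping time, cannot attain the optimal rate uniformly over convex potentials. Section 4 treats one class of controlled problems with unbounded coefficients.

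For the upper bounds we differentiate in $n$ and test against the density of the paths not yet stopped. This is the adjoint method of Evans [5], used for obstacle problems in [2]. The additional ingredient is Lemma 2.5, which bounds the Fisher information of this density on the set where stopping takes place. It combines the Bakry–Émery computation (see [1]) with the growth of that set in time.

## 2. Main result

Fix $T\in(0,\infty)$. Let $W$ be a $d$-dimensional Wiener process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions.

**Assumption 2.1.** *The function $U:\mathbb R^d\to\mathbb R$ is smooth, and each of its derivatives of order at least two is bounded. The function $f$ is Borel with $|f|\le M$, and $g$ is Lipschitz with constant $K$ in the Euclidean norm.*

The bounds on the derivatives of $U$ are used only qualitatively. Set

$$x_t=x-\int_0^t\nabla U(x_s)\,ds+\sqrt2\,W_t,\qquad h_t=\int_0^tf(x_s)\,ds+g(x_t),$$

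and let $w(x)=\sup_\tau\mathbb E_xh_\tau$, the supremum being over stopping times $\tau\le T$. For real $n>0$, let $\mathfrak R_n$ be the set of progressively measurable processes with values in $[0,n]$. For $r\in\mathfrak R_n$, put $\varphi_t=\int_0^tr_s\,ds$ and

$$v^r(x)=\mathbb E_x\Big[\int_0^T\big(f(x_t)+r_tg(x_t)\big)e^{-\varphi_t}\,dt+g(x_T)e^{-\varphi_T}\Big].$$

Integration by parts gives

$$v^r(x)=\mathbb E_x\int_{[0,T]}h_t\,F(dt),\qquad F(dt)=r_te^{-\varphi_t}\,dt+e^{-\varphi_T}\delta_T(dt),\tag{2.1}$$

where $F$ is a random probability measure. Let $w_n=\sup_{r\in\mathfrak R_n}v^r$. Theorem 3.2 of [6] says in this setting that $w_n\uparrow w$ pointwise. Its proof uses the intensities $r_t=n\mathbf 1_{\{t\ge\tau\}}$, where $\tau$ is a stopping time. We denote the supremum of $v^r$ over these by $\hat w_n$.

Let $\mu(dx)=e^{-U(x)}dx$. The Fisher information of a probability measure $\nu=\rho\mu$ is

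$$I(\nu)=4\int|\nabla\sqrt\rho|^2\,d\mu$$

if $\sqrt\rho\in H^1(\mu)$, and is infinite otherwise. It does not change when a constant is added to $U$.

For $T=K=M=1$, we define three worst-case errors under Assumption 2.1.

- $\mathcal E(n,\kappa)$ is the supremum of $\int(w-w_n)\,d\mu$ over all $d,f,g$ and all $U$ with $\mu(\mathbb R^d)=1$ and $D^2U\ge-\kappa$.
- $\hat{\mathcal E}(n,\kappa)$ is the same supremum with $\hat w_n$ in place of $w_n$.
- $\mathcal B(n,d)$ is the supremum of $\int(w-w_n)\,d\gamma_d$ over $f,g$, where $U=0$ and $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$.

We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

**Theorem 2.2.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $\kappa\in[0,\infty]$ and $d\ge1$,*

$$\mathcal E(n,\kappa)\asymp\frac1{\sqrt n}+\frac{\sqrt{(\kappa\wedge n)\log n}}n,\tag{2.2}$$

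$$\mathcal B(n,d)\asymp\frac1{\sqrt n}+\frac{\sqrt d}n,\tag{2.3}$$

$$\hat{\mathcal E}(n,\kappa)\asymp\sqrt{\frac{\log n}n}.\tag{2.4}$$

*The lower bounds in (2.2) and (2.4) hold already in dimension one.*

The examples which prove the lower bounds are given in Section 3, and their data may depend on $n$. The upper bounds in (2.2) and (2.3) are special cases of the next theorem, whose proof occupies the last part of this section.

**Theorem 2.3.** *Let Assumption 2.1 hold.*

*(a) If $U$ is convex, then for all $n,T>0$ and every probability measure $\nu$ with $I(\nu)<\infty$,*

$$\int(w-w_n)\,d\nu\le\frac{10K}{\sqrt n}+\frac{5\big(K\sqrt{I(\nu)}+M\big)}n.$$

*(b) If $\mu(\mathbb R^d)=1$, $D^2U\ge-\kappa$ with $\kappa\ge0$, and $nT\ge2$, then*

$$\int(w-w_n)\,d\mu\le\frac{10K}{\sqrt n}+\frac{10K\sqrt{(\kappa\wedge n)\log(1+nT)}}n+\frac{5M}n.$$

The freedom to choose $\nu$ in (a) shows that starting points with a large error are rare.

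**Corollary 2.4.** *Let Assumption 2.1 hold with $U$ convex, $\mu(\mathbb R^d)=1$ and $f=0$. Then, for $s>0$,*

$$\mu\big(w-w_n>(10+s)K/\sqrt n\big)\le e^{-s^2/20}.$$

**Proof.** Since $U$ is convex, the flow $x\mapsto x_t$ is 1-Lipschitz. By (2.1), $\eta=w-w_n$ is therefore $2K$-Lipschitz. Suppose first that $g$ is bounded, and put $H(\theta)=\log\int e^{\theta\eta}d\mu$ for $\theta\ge0$. The measure $e^{\theta\eta-H(\theta)}\mu$ has Fisher information at most $4K^2\theta^2$. Theorem 2.3(a) gives $H'(\theta)\le10K/\sqrt n+10K^2\theta/n$, and hence

$$H(\theta)\le10K\theta/\sqrt n+5K^2\theta^2/n.$$

Truncation and Fatou's lemma extend this to unbounded $g$. The exponential Chebyshev inequality completes the proof. $\square$

We now prepare the proof of Theorem 2.3. In case (b), put $\nu=\mu$ and $\rho=1$. In both cases write $I=I(\nu)$. It suffices to prove the theorem when

$$\mu(\mathbb R^d)=1,\qquad f,g,\rho\in C_b^\infty,\qquad\inf\rho>0.\tag{2.5}$$

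Indeed, by (2.1), replacing $h$ by $h'$ changes $w(x)$ and $w_n(x)$ by at most $\mathbb E_x\sup_t|h_t-h'_t|$. Since $x_t$ has a density for $t>0$, we may truncate and mollify $f,g$ and apply Fatou's lemma to $w-w_n\ge0$. This settles (b).

In case (a), $w-w_n$ is now bounded, so we may approximate $\sqrt\rho$ in $H^1(\mu)$ and assume that $\rho=\phi^2$ with $\phi\in C_c^\infty$. Keeping $\nu$ fixed, we next replace $U$ by $U+\delta|x|^2$ plus a normalizing constant. The pay-offs and the Fisher information converge as $\delta\to0$. Finally, we replace the resulting density $\rho$ by $(\rho+\delta')/(1+\delta')$, which does not increase $I$. We assume (2.5) for the rest of the section.

Let $L=\Delta-\nabla U\cdot\nabla$, let $P_t$ be its semigroup, and let $R_m=\int_0^\infty e^{-mt}P_t\,dt$. We abbreviate $\int\cdot\,d\mu$ to $\int$ and $\int_0^T\!\int\cdot\,d\mu\,dt$ to $\iint$. Since $\Delta U$ is bounded, integration by parts with a cut-off shows that $\nabla U\in L^2(\mu)$. It follows that $\int aLb=-\int\nabla a\cdot\nabla b$ for $a,b\in C_b^2$.

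We use the following standard regularity facts. The derivatives of the flow are bounded on bounded time intervals, so $P_t$ is bounded on each $C_b^k$, locally uniformly in $t$. By the Bismut–Elworthy–Li formula [4], $P_1$ maps $C_b$ boundedly into each $C_b^k$, so $R_m$ preserves $C_b^\infty$. Picard iteration then gives classical solutions of the Cauchy problems below, with all space derivatives bounded and with differentiable dependence on $m$. The time derivatives of the solutions and of their space derivatives are bounded by multiples of $1+|\nabla U|$. This justifies the differentiations under the integral sign.

**Lemma 2.5.** *Let $D^2U\ge-\kappa$. Let $V:[0,T]\times\mathbb R^d\to[0,m]$ be continuous and nondecreasing in $t$, with bounded continuous space derivatives of all orders. Let*

$$\partial_t\psi=L\psi-V\psi,\qquad\psi(0)=\rho,\tag{2.6}$$

*and put $J(t)=\int|\nabla\psi(t)|^2/\psi(t)$. Then, for $t\le T$,*

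$$J(t)+\int_0^t\!\!\int V\frac{|\nabla\psi|^2}\psi\,ds\le I+2m+2\kappa\int_0^tJ(s)\,ds.\tag{2.7}$$

*If $\rho=1$, then also*

$$\int_0^TJ(t)\,dt\le\log(1+mT).\tag{2.8}$$

**Proof.** By the Feynman–Kac formula, $e^{-mT}\inf\rho\le\psi(t)\le P_t\rho$. Integrating (2.6) gives

$$\int\psi(t)+\int_0^t\!\!\int V\psi\,ds=1.\tag{2.9}$$

Put $\ell=\log\psi$ and $\Gamma=|\nabla\ell|^2$. Then $J=\int\psi\Gamma$ and $\partial_t\ell=L\ell+\Gamma-V$. Therefore

$$
\begin{aligned}
J'&=\int(L\psi-V\psi)\Gamma+2\int\psi\nabla\ell\cdot\nabla L\ell+2\int\nabla\psi\cdot\nabla(\Gamma-V)\\
&=-\int\psi\,(L\Gamma-2\nabla\ell\cdot\nabla L\ell)-\int V\psi\Gamma+2\int VL\psi.
\end{aligned}
$$

By Bochner's identity,

$$L\Gamma-2\nabla\ell\cdot\nabla L\ell=2|D^2\ell|^2+2D^2U\nabla\ell\cdot\nabla\ell\ge-2\kappa\Gamma.$$

Moreover, $VL\psi=V\partial_t\psi+V^2\psi$. Since $V$ is nonnegative and nondecreasing, integration by parts in time gives $\int_0^tV\partial_s\psi\,ds\le m\psi(t)$ at every $x$. Together with (2.9), this yields $\int_0^t\int VL\psi\,ds\le m$, and (2.7) follows.

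If $\rho=1$, differentiating $\int\psi\log\psi$ gives

$$\int_0^TJ\,dt\le\int\psi(T)\log\frac1{\psi(T)}+\iint V\psi\log\frac1\psi.$$

By (2.9) and Jensen's inequality, the right-hand side is at most $\log(1+\iint V)\le\log(1+mT)$. $\square$

To make the stopping set grow in time, we change the terminal value to

$$\bar g_m=mR_mg-M/m.$$

The next lemma shows that this change costs little.

**Lemma 2.6.** *In both cases of Theorem 2.3, for all $m>0$ and $t\ge0$,*

$$\Big(\int(g-\bar g_m)^2P_t\rho\Big)^{1/2}\le b_m:=\frac K{2\sqrt m}+\frac{K\sqrt I+M}m.$$

**Proof.** Put $p=P_t\rho$, $g_m=mR_mg$, $z=g-g_m$ and $Z^2=\int z^2p$. Since $mz=-Lg_m$,

$$mZ^2=\int p\,\nabla g_m\cdot(\nabla g-\nabla g_m)+\int z\,\nabla g_m\cdot\nabla p.$$

The first term is at most $K^2/4$. The second vanishes in case (b). In case (a), the flow is 1-Lipschitz, so $|\nabla g_m|\le K$. Also $\int|\nabla p|^2/p\le I$, by (2.7) with $V$, $m$ and $\kappa$ all zero. Thus in both cases $mZ^2\le K^2/4+K\sqrt I\,Z$. This gives $Z\le K/(2\sqrt m)+K\sqrt I/m$, and it remains to add $M/m$. $\square$

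**Proof of Theorem 2.3.** For $\varepsilon>0$, choose a smooth convex function $\beta$ with $\beta(s)=s^+$ for $|s|\ge\varepsilon$, and put $B(s)=\int_{-\infty}^s\beta(a)\,da$. Then

$$s^+\le\beta(s)\le s^++\varepsilon,\qquad0\le\beta'\le1,\qquad\beta\le\beta\beta'+\varepsilon,\qquad0\le B\le\tfrac12\beta^2+2\varepsilon^2.\tag{2.10}$$

Fix $n'>n$. For $m\in[n,n']$, let $u$ solve

$$\partial_tu+Lu+f+m\beta(g-u)=0,\qquad u(T)=\bar g_m.\tag{2.11}$$

Set $y=g-u$ and $V=m\beta'(y)$, and let $\psi$ solve (2.6). Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $m\in[n,n']$.

*Step 1: comparison with $w_m$.* For $r\in\mathfrak R_m$, Itô's formula gives

$$u(0,x)=v^r(x)+\mathbb E_x\int_0^Te^{-\varphi_t}\big(m\beta(y)-r_ty\big)(t,x_t)\,dt-\mathbb E_xe^{-\varphi_T}y(T,x_T).$$

The integrand is nonnegative, and it is at most $m\varepsilon$ when $r_t=m\mathbf 1_{\{y(t,x_t)>0\}}$. By Lemma 2.6,

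$$\Big|\int\big(u(0)-w_m\big)\rho\Big|\le b_m+m\varepsilon T.\tag{2.12}$$

*Step 2: monotonicity.* We have

$$L\bar g_m+f+m\beta(g-\bar g_m)\ge L\bar g_m+f+m(g-\bar g_m)=f+M\ge0.$$

The comparison principle gives $u(t)\ge u(T)$ for all $t$. Since (2.11) is autonomous, a second comparison gives $u(t-s)\ge u(t)$ for $0\le s\le t$. Hence $V$ is nondecreasing in $t$, and Lemma 2.5 applies.

Put $q_m=0$ in case (a) and $q_m=(\kappa\wedge m)\log(1+mT)$ in case (b). Then

$$Q:=\iint V\frac{|\nabla\psi|^2}\psi\le I+2m+2q_m.\tag{2.13}$$

In case (b) with $\kappa>m$, this follows from $V\le m$ and (2.8) alone. The lemma also shows that $\iint|\nabla\psi|\le\int_0^T\sqrt J\,dt$ is bounded uniformly in $\varepsilon$ and $m\in[n,n']$.

*Step 3: the size of $y$ at stopping.* Put $Y^2=\iint V\psi\,\beta(y)^2$. By (2.11),

$$(\partial_t+L)B(y)=\beta(y)\big(Lg+f+m\beta(y)\big)+\beta'(y)|\nabla y|^2.$$

Multiply by $\psi$, use (2.6), and integrate the term containing $Lg$ by parts. Dropping the term $-\int B(y(0))\rho\le0$, we obtain

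$$
\begin{aligned}
m\iint\psi\,\beta(y)^2\le{}&\int B(y(T))\psi(T)+\iint V\psi B(y)\\
&+\iint\psi\,\beta'(y)\big(\nabla y\cdot\nabla g-|\nabla y|^2\big)\\
&+\iint\beta(y)\big(\nabla\psi\cdot\nabla g-f\psi\big).
\end{aligned}
$$

The left-hand side is at least $Y^2$. We estimate the three lines on the right using (2.9) and (2.10). Since $\psi(T)\le P_T\rho$, Lemma 2.6 bounds the first line by $\frac12b_m^2+\frac12Y^2+o(1)$. The second is at most $K^2/(4m)$. In the third, $\beta(y)\le V\beta(y)/m+\varepsilon$, so the Cauchy–Schwarz inequality bounds it by $Y(K\sqrt Q+M)/m+o(1)$. Hence

$$Y^2\le b_m^2+\frac{K^2}{2m}+\frac{2Y(K\sqrt Q+M)}m+o(1),$$

and therefore

$$Y\le b_m+\frac K{\sqrt{2m}}+\frac{2(K\sqrt Q+M)}m+o(1).\tag{2.14}$$

*Step 4: integration in $m$.* The function $\dot u=\partial_mu$ satisfies

$$\partial_t\dot u+L\dot u-V\dot u+\beta(y)=0,\qquad\dot u(T)=R_m(g-\bar g_m),$$

where the terminal value comes from $\partial_mR_m=-R_m^2$. Testing against $\psi$ gives

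$$m\int\dot u(0)\rho=m\iint\beta(y)\psi+m\int\psi(T)\,R_m(g-\bar g_m).$$

The first term is at most $Y+m\varepsilon T$. By the symmetry of $P_s$ and Lemma 2.6, the second is at most

$$\int_0^\infty me^{-ms}\Big(\int|g-\bar g_m|\,P_{T+s}\rho\Big)ds\le b_m.$$

Now use (2.13), (2.14) and $1+2^{-1/2}+2\sqrt2<4.6$ to get

$$m\,\frac d{dm}\int u(0)\rho\le\frac{4.6K}{\sqrt m}+\frac{4(K\sqrt I+M)}m+\frac{2K\sqrt{2q_m}}m+o(1).$$

Divide by $m$, integrate over $[n,n']$, and apply (2.12) at both ends. Let $\varepsilon\to0$ and then $n'\to\infty$. Since $w_{n'}\uparrow w$,

$$\int(w-w_n)\rho\le\frac{10K}{\sqrt n}+\frac{5(K\sqrt I+M)}n+2\sqrt2\,K\int_n^\infty\frac{\sqrt{q_m}}{m^2}\,dm.$$

This proves (a). In case (b), $\log(1+nT)\ge1$, so $q_{sn}\le s(1+\log s)q_n$ for $s\ge1$. By Jensen's inequality, $\int_1^\infty s^{-3/2}\sqrt{1+\log s}\,ds\le2\sqrt3$. The last term is thus at most $4\sqrt6\,K\sqrt{q_n}/n\le10K\sqrt{q_n}/n$. $\square$

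## 3. Lower bounds

In this section $T=K=M=1$. The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $n\to\infty$, uniformly in the other parameters.

The first example produces the logarithm in (2.2). The reward sits on a slope which the process crosses quickly as it falls from one well into another. Waiting in the second well for another chance is too expensive.

**Proposition 3.1.** *If $n$ is large and $n/\log n\le\kappa\le n$, then an example with $d=1$ gives $\mathcal E(n,\kappa)\ge c\sqrt{\kappa\log n}/n$.*

**Proof.** Fix an even, smooth, convex function $\chi$ which vanishes on $[-\pi,\pi]$ and equals $|s|-3\pi/2$ for $|s|\ge2\pi$. Put $\Theta(s)=\cos s+\chi(s)$. Then $\Theta''\ge-1$, $\Theta\le1$ on $[-4,4]$, and $\Theta$ attains its minimum $-1$ only at $\pm\pi$. Set

$$A=\tfrac25\log n,\qquad\lambda=\sqrt{A/\kappa},\qquad b=\tfrac12\sqrt{\kappa A},\qquad\varepsilon=\frac b{8n}.$$

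Let $U_0(x)=A\Theta(x/\lambda)$, and let $U$ be $U_0$ plus a normalizing constant. Then $U''\ge-\kappa$, and

$$U'\le-b\quad\text{on }[\pi\lambda/6,\,5\pi\lambda/6].\tag{3.1}$$

Under $\mu$, the law of $x/\lambda$ tends to $\frac12(\delta_{-\pi}+\delta_\pi)$. With $a=\pi\lambda/6+\varepsilon$, take

$$g(x)=(\varepsilon-|x-a|)^+,\qquad f(x)=-\mathbf 1_{\{x>\pi\lambda/2\}}.$$

Since $2\varepsilon=\lambda\kappa/(8n)\le\lambda/8$, the support of $g$ lies in $[\pi\lambda/6,\pi\lambda/4]$.

We first bound $w$ from below. For $x\in[-4\lambda,0]$, the hitting time $\tau_a$ of $a$ satisfies

$$\mathbb E_x\tau_a=\int_x^ae^{U_0(s)}\int_{-\infty}^se^{-U_0(z)}\,dz\,ds\le C\lambda^2e^{2A}\le Cn^{-1/5}\log^2n.$$

No running cost is paid before $\tau_a$, so $w(x)\ge\varepsilon(1-o(1))$ for these $x$. Also $w\ge g\ge0$ everywhere. Consequently,

$$\int w\,d\mu\ge\varepsilon\big(\tfrac12-o(1)\big).\tag{3.2}$$

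To bound $w_n$, let $q(x)=\int_{-\infty}^x(ng+f)e^{-U_0}\,ds$. Keeping only the contribution of $f$ from $[3\pi\lambda/4,5\pi\lambda/6]$, we get

$$q(5\pi\lambda/6)\le n\varepsilon^2e^{-A/\sqrt2}-\frac{\pi\lambda}{12}e^{A/\sqrt2}.$$

This is negative for large $n$, because $n\varepsilon^2\le A$ and $\lambda e^{\sqrt2A}\ge n^{0.06}$. Hence there is $z_*\in(\pi\lambda/2,5\pi\lambda/6)$ such that $q\ge0$ to the left of $z_*$ and $q<0$ to the right. Define

$$\phi(x)=\int_x^\infty q^+(z)e^{U_0(z)}\,dz.$$

Its derivative is Lipschitz and has compact support. Almost everywhere, $L\phi+f+ng$ equals $0$ to the left of $z_*$ and $-1$ to the right. By (3.1),

$$0\le\phi\le\int ng(s)\int_s^{z_*}e^{U_0(z)-U_0(s)}\,dz\,ds\le\frac{n\varepsilon^2}b=\frac\varepsilon8.$$

Since $g,\phi\ge0$, we have $L\phi-r\phi+f+rg\le0$ almost everywhere for each $r\in[0,n]$. Itô's formula for $e^{-\varphi_t}\phi(x_t)$ gives $w_n\le\phi+P_1g$. Therefore

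$$\int w_n\,d\mu\le\frac\varepsilon8+\int g\,d\mu\le\varepsilon\big(\tfrac18+o(1)\big).$$

Together with (3.2), this shows that the error is at least $\varepsilon/4$ for large $n$. $\square$

The next two examples use the following observation. Here $|G|$ denotes the Lebesgue measure of $G$.

**Lemma 3.2.** *Suppose that $h=N-D$ under $\mathbb P_x$, where $N$ is a continuous square-integrable martingale and $D\ge0$. Let $\varepsilon>0$, and let $G$ be a measurable random subset of $[0,1)$. Suppose that on an event $\Omega_0$ we have $D_t\ge\varepsilon$ for all $t\in[0,1]\setminus G$. Then*

$$w_n(x)\le\mathbb E_xN_0-\varepsilon\big(\mathbb P_x(\Omega_0)-n\,\mathbb E_x|G|\big).$$

**Proof.** Let $F$ be as in (2.1). The product rule for $e^{-\varphi_t}N_t$ gives $\mathbb E_x\int N\,dF=\mathbb E_xN_0$. Since $F(G)\le n|G|$, we have $\int D\,dF\ge\varepsilon(\mathbf 1_{\Omega_0}-n|G|)$. $\square$

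The term $n^{-1/2}$ comes from a concave kink, as in [7]. We include a proof for our setting.

**Proposition 3.3.** *For large $n$ and all $d$, we have $\mathcal E(n,0)\ge cn^{-1/2}$ and $\mathcal B(n,d)\ge cn^{-1/2}$.*

**Proof.** In the first case, take $d=1$, $\mu=\gamma_1$ and $\xi(x)=x$. In the second, take $U=0$ and $\xi(x)=\sin x^1$. In both, let $f=0$, $g=-|\xi|$ and $\xi_t=\xi(x_t)$. Then

$$d\xi_t=-\xi_t\,dt+\sqrt2\,\sigma_t\,dW_t^1,$$

where $|\sigma_t|\le1$, and $\sigma_t^2\ge3/4$ whenever $|\xi_t|\le1/2$. Let $\Lambda$ be the local time of $\xi$ at zero. By Tanaka's formula, $h=N-D$, where $N$ is a square-integrable martingale and

$$D_t=(1-e^{t-1})|\xi_t|+\int_0^te^{s-1}\,d\Lambda_s.$$

The process $D$ vanishes at the minimum of $1$ and the first zero of $\xi$. Hence $w(x)=\mathbb E_xN_0$.

For $\varepsilon\le1/2$, put

$$\Omega_0=\{\Lambda_{1/2}\ge\varepsilon\},\qquad G=\{t\le1/2:|\xi_t|<\varepsilon,\ \Lambda_t<\varepsilon\}.$$

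On $\Omega_0$ we have $D_t\ge\varepsilon/3$ outside $G$. Let $\phi(s)=\int_0^s(\varepsilon-z)^+dz$. Apply Itô's formula to $\phi(|\xi_t|)$, stopping at time $1/2$ or when $\Lambda$ reaches $\varepsilon$. This gives

$$\tfrac34\,\mathbb E_x|G|\le\varepsilon^2+\sup\phi=\tfrac32\varepsilon^2.$$

With a Gaussian initial value, the law of $\xi$ does not depend on $d$, and $\Lambda_{1/2}$ is not almost surely zero. Hence $\mathbb P(\Omega_0)\ge p$ for an absolute $p>0$ and all small $\varepsilon$. By Lemma 3.2, the averaged error is at least $\frac\varepsilon3(p-2n\varepsilon^2)$. Take $\varepsilon^2=p/(4n)$. $\square$

**Proposition 3.4.** *For large $n$ and $d\ge n$, we have $\mathcal B(n,d)\ge c\sqrt d/n$.*

**Proof.** Take $f=0$, $g(x)=-\big||x|-\sqrt{2d}\big|$, $N=0$ and $D=-h$. Put $\varepsilon=\sqrt d/(24n)$ and $G=\{t<1:D_t<\varepsilon\}$.

With initial law $\gamma_d$, the variable $x_t$ has the law of $\sqrt{1+2t}\,Z$, where $Z\sim\gamma_d$. On $[0,1]$, the function $t\mapsto\sqrt{1+2t}\,|Z|$ has derivative at least $\sqrt d/3$ whenever it is within $\varepsilon$ of $\sqrt{2d}$. By Fubini's theorem, $\mathbb E|G|\le6\varepsilon/\sqrt d=1/(4n)$.

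The event $\Omega_0=\{|x_0|^2\le2d,\ |x_1|^2\ge5d/2\}$ has probability at least $1-2e^{-cd}$, and $D_1\ge\varepsilon$ on it. Lemma 3.2 gives

$$\int w_n\,d\gamma_d\le-\varepsilon\big(\tfrac34-o(1)\big).$$

On $\Omega_0$, the process $D$ has a zero. Stop at its first zero, or at time $1$ if there is none. Since $\mathbb ED_1^2\le5d$ and $d\ge n$,

$$\int w\,d\gamma_d\ge-\mathbb E\big[D_1\mathbf 1_{\Omega_0^c}\big]\ge-\sqrt{10d}\,e^{-cd/2}=-o(1)\,\varepsilon.\qquad\square$$

**Remark 3.5.** Averaging over the starting point cannot be dispensed with. Take $U=f=0$, $g(x)=-|x|$, $d\ge3$, $n\ge1$ and $\varepsilon^2=(d-2)/(2n)$. Since $\mathbb E|Z|^{-2}=1/(d-2)$, both $\mathbb P_0(|x_1|<\varepsilon)$ and $\mathbb E_0|\{t:|x_t|<\varepsilon\}|$ are at most $1/(4n)$. As $w(0)=0$, Lemma 3.2 gives

$$w(0)-w_n(0)\ge\sqrt{(d-2)/(8n)}.$$

**Proof of Theorem 2.2.** The upper bounds in (2.2) and (2.3) follow from Theorem 2.3, since $I(\gamma_d)=d$ when $U=0$. For the lower bound in (2.2), use Proposition 3.3 if $\kappa<n/\log n$, and Proposition 3.1 with $\kappa\wedge n$ otherwise. For (2.3), use Proposition 3.3 if $d<n$, and Proposition 3.4 otherwise.

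For the lower bound in (2.4), take $d=1$, $f=0$, $g(x)=x$ and the convex potential $U(x)=nx^2/2+\text{const}$. If $r_t=n\mathbf 1_{\{t\ge\tau\}}$ with $\tau\le1$, then (2.1) and the strong Markov property give

$$v^r(x)=\tfrac12\,\mathbb E_x\big[x_\tau\big(1+e^{-2n(1-\tau)}\big)\big].$$

Since $e^{-n(1-\tau)}x_\tau=\mathbb E_x(x_1\mid\mathcal F_\tau)$, it follows that

$$\hat w_n(x)\le\tfrac12w(x)+\tfrac12\,\mathbb E_x|x_1|.\tag{3.3}$$

In equilibrium, $\mathbb E|x_1|\le n^{-1/2}$, and the variables $\sqrt n\,x_{k/n}$, $1\le k\le n$, are standard normal with correlations at most $e^{-1}$. Compare them, by Slepian's inequality, with $e^{-1/2}Z_0+(1-e^{-1})^{1/2}Z_k$, where the $Z_k$ are independent standard normal variables. Since $2(1-e^{-1})>1$, their maximum exceeds $\sqrt{\log n}$ with probability $1-o(1)$. Stopping at the first such exceedance, or at time $1$ if there is none, gives

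$$\int w\,d\mu\ge(1-o(1))\sqrt{(\log n)/n}.$$

By (3.3), $\hat{\mathcal E}(n,\kappa)\ge(\frac12-o(1))\sqrt{(\log n)/n}$ for every $\kappa\ge0$.

The upper bound in (2.4) is the consequence of [11] mentioned in the introduction. By uniform approximation, we may assume that $g$ is smooth. In equilibrium, $(x_t)$ and $(x_{1-t})$ have the same law. Applying Itô's formula to both and subtracting gives, for $s\le t$,

$$2\big(g(x_t)-g(x_s)\big)=(N_t-N_s)-(\bar N_{1-s}-\bar N_{1-t}).$$

Here $N$ and $\bar N$ are continuous martingales in the forward and backward filtrations, and their quadratic variations grow at rate at most $2$. By time change and the Brownian modulus of continuity,

$$\omega(\delta):=\mathbb E\sup_{|t-s|\le\delta}|h_t-h_s|\le C\sqrt{\delta\log(2/\delta)},\qquad0<\delta\le1.$$

Hence, by (2.1),

$$\int(w-\hat w_n)\,d\mu\le\int_0^\infty ne^{-n\delta}\omega(\delta\wedge1)\,d\delta\le C\sqrt{(\log n)/n}.\qquad\square$$

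## 4. Application to controlled diffusion processes

Consider the controlled equation

$$dx_t=\big(\alpha_t-\nabla U(x_t)\big)\,dt+\sqrt2\,dW_t,$$

with running reward $-|\alpha_t|^2/4$, stopping reward $g$ and horizon $T$. Each control $\alpha$ is bounded and progressively measurable, but no common bound is imposed. Let $\bar w$ be the pay-off of optimal control and stopping, and let $\bar w_n$ be the pay-off when stopping times are replaced by intensities in $\mathfrak R_n$. The drift and the running reward are unbounded in the control parameter. Theorem 3.2 of [6] covers this case and gives $\bar w_n\uparrow\bar w$.

**Theorem 4.1.** *Let $U$ and $g$ satisfy Assumption 2.1, with $U$ convex and $0\le g\le1$. Then, for all $n,T>0$ and every probability measure $\nu$ with $I(\nu)<\infty$,*

$$\int(\bar w-\bar w_n)\,d\nu\le40K\Big(\frac1{\sqrt n}+\frac{\sqrt{I(\nu)}}n\Big).$$

*In every dimension, there are such data for which the left-hand side is at least $cn^{-1/2}$ for all large $n$.*

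**Proof.** Let $z$ and $z_m$ be the uncontrolled pay-offs of Section 2 with $f=0$ and stopping reward $e^g$. They take values in $[1,e]$. We claim that

$$\bar w_m\le\log z_m\le\bar w_{2m}.\tag{4.1}$$

By uniform approximation, it suffices to prove this for $g\in C_b^\infty$. With $\beta$ as in (2.10), let

$$\partial_t\zeta+L\zeta+m\beta(e^g-\zeta)=0,\qquad\zeta(T)=e^g.$$

Then $\zeta\ge1$, and the argument of Step 1 in the proof of Theorem 2.3 gives $z_m\le\zeta(0)\le z_m+m\varepsilon T$. The function $u=\log\zeta$ satisfies

$$\partial_tu+Lu+\sup_{\alpha\in\mathbb R^d}\big(\alpha\cdot\nabla u-|\alpha|^2/4\big)+m\,\frac{\beta(e^g-\zeta)}\zeta=0.$$

Since $g-u\le1$ and $s\le e^s-1\le2s$ on $[0,1]$,

$$(g-u)^+\le\frac{\beta(e^g-\zeta)}\zeta\le2(g-u)^++\varepsilon.$$

The first inequality and Itô's formula give $\bar w_m\le u(0)$. For the other direction, use the feedback $\alpha=2\nabla u$, which is bounded and Lipschitz in $x$, and the intensity $r=2m\mathbf 1_{\{g>u\}}$. The second inequality then gives $\bar w_{2m}\ge u(0)-m\varepsilon T$. Letting $\varepsilon\to0$ proves (4.1).

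Letting $m\to\infty$ in (4.1), we get $\bar w=\log z$. Consequently,

$$e^{-1}(z-z_n)\le\bar w-\bar w_n\le z-z_{n/2}.$$

The function $e^g$ is $eK$-Lipschitz and $10\sqrt2\,e<40$, so Theorem 2.3(a) gives the upper bound. For the lower bound, take $T=1$, $U=0$, $\nu=\gamma_d$ and $g(x)=\log(2-|\sin x^1|)$, and apply the example in Proposition 3.3. $\square$
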